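# Active Set Identification by One Linear Program under Quadratic Growth and a Hölder Error Bound of Order 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract** Oberlin and Wright showed that one linear program, built from function values and gradients at a point near a solution of a twice continuously differentiable nonlinear program, identifies the constraints active at that solution. Their theorem needs the Mangasarian-Fromovitz constraint qualification, a second-order sufficient condition at every Lagrange multiplier, and a known bound on the multipliers. We give a linear program of essentially the same size that contains no problem-dependent constant. It succeeds whenever the objective grows quadratically on the feasible set and the distance to that set is locally at most a multiple of the constraint violation raised to the power 3/4. Under the same assumptions, a second linear program estimates the distance to the solution within constant factors, and gives multipliers whose error is at most a multiple of that distance. For twice continuously differentiable data both assumptions are sharp: if either is relaxed by a factor that tends to infinity, however slowly, no identification rule is correct at all the solutions admitted. If a bound on one multiplier is known and the growth condition is extended to infeasible points, no constraint qualification is needed.

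**Keywords** nonlinear programming · active constraint identification · quadratic growth · Hölder error bound

**Mathematics Subject Classification** 90C30 · 90C31 · 90C46

## 1 Introduction

Our subject is the nonlinear program

$$\min f(x) \quad\text{subject to}\quad h(x)=0,\quad c(x)\le 0, \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^p$, and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. Given function values and first derivatives at one point $x$ close to a local solution $x^*$, we wish to find the active set

$$\mathcal A^*=\{i \mid c_i(x^*)=0\},$$

including its weakly active members. No multiplier estimate is supplied.

Oberlin and Wright [17, Theorem 5] do this with a single linear program. They assume the Mangasarian-Fromovitz constraint qualification (MFCQ) and a second-order sufficient condition at every multiplier. Their program also contains a constant that must bound the whole multiplier set.

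We remove the constant and weaken both assumptions. Quadratic growth replaces the second-order condition, and a feasibility error bound with exponent $3/4$ replaces MFCQ (Theorem 2). The multiplier set may then be unbounded. Under the same assumptions, a second linear program gives a two-sided estimate of $\|x-x^*\|$ (Theorem 3); the corresponding estimate in [17, Theorem 4] uses a mixed integer program. Finally, for $C^2$ data, neither the order of growth nor the order of the error bound can be relaxed, whatever technique is used (Theorem 4).

### 1.1 Assumptions and Background

Let $\mathcal F$ be the feasible set of (1), let $x^*\in\mathcal F$, and measure infeasibility by

$$v(x)=\max\left(\|h(x)\|_\infty,\|c(x)_+\|_\infty\right),$$

where $z_+=\max(z,0)$. Unsubscripted norms are Euclidean. We write $g=\nabla f$, denote the Jacobians of $h$ and $c$ by $J$ and $A$, and set $\mathcal L(x,\mu,\lambda)=f(x)+\mu^Th(x)+\lambda^Tc(x)$. The multiplier set $\mathcal S_D$ is the polyhedron of pairs $(\mu^*,\lambda^*)$ that satisfy the KKT conditions

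$$\nabla_x\mathcal L(x^*,\mu^*,\lambda^*)=0,\qquad \lambda^*\ge0,\qquad \lambda_i^*=0\ \ (i\notin\mathcal A^*). \tag{2}$$

MFCQ holds when no nonzero pair $(\mu,\lambda)$, with $\lambda\ge0$ supported on $\mathcal A^*$, satisfies $J(x^*)^T\mu+A(x^*)^T\lambda=0$. The second-order sufficient condition at $(\mu^*,\lambda^*)\in\mathcal S_D$ is

$$w^T\nabla^2_{xx}\mathcal L(x^*,\mu^*,\lambda^*)w>0\quad\text{for all } w\in\mathcal C\setminus\{0\}, \tag{3}$$

where $\mathcal C=\{w\mid g(x^*)^Tw\le0,\ J(x^*)w=0,\ \nabla c_i(x^*)^Tw\le0\ (i\in\mathcal A^*)\}$.

We use three weaker conditions, in which $\gamma$, $\kappa$, and $\gamma_0$ are positive constants:

$$f(x)\ge f(x^*)+\gamma\|x-x^*\|^2\quad\text{for all } x\in\mathcal F \text{ near } x^*, \tag{4}$$

$$\operatorname{dist}(x,\mathcal F)\le\kappa\, v(x)^{3/4}\quad\text{for all } x \text{ near } x^*, \tag{5}$$

$$\max\left(f(x)-f(x^*),\,v(x)\right)\ge\gamma_0\|x-x^*\|^2\quad\text{for all } x \text{ near } x^*. \tag{6}$$

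MFCQ implies the linear bound $\operatorname{dist}(x,\mathcal F)=O(v(x))$ [18], also known as metric subregularity, and hence (5).

It is standard that (3) at a single multiplier implies (6), and hence (4). Indeed, if (6) fails, there is a sequence $x\to x^*$ along which its left-hand side is $o(\|x-x^*\|^2)$. Any limit $w$ of $(x-x^*)/\|x-x^*\|$ then lies in $\mathcal C$. The inequality $\mathcal L(x,\mu^*,\lambda^*)\le f(x^*)+o(\|x-x^*\|^2)$ shows that $w$ violates (3).

For $K\in(0,\infty]$, let

$$\mathcal M_K=\{(\mu,\lambda)\mid\lambda\ge0,\ \|(\mu,\lambda)\|_\infty\le K\}.$$

Our identification results hold under either of the following assumptions.

**Assumption A** $K=\infty$, and (4) and (5) hold.

**Assumption B** $K<\infty$, (6) holds, and $\mathcal S_D\cap\mathcal M_K\ne\emptyset$.

Assumption A is the main case. Assumption B contains no constraint qualification, but requires the user to know a bound on one multiplier. The hypotheses of [17, Theorem 5] imply (4), (5), and (6), so each case contains the setting of that theorem.

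In the proofs we take $x^*=0$ and $f(x^*)=0$. We list the functions $c_i$ ($i\in\mathcal A^*$), $h_i$, and $-h_i$ as $a_j$, $j\in\mathcal J$. Thus $a_j(0)=0$, and $v=\max(0,\max_j a_j)$ near the origin. We let $L\ge1$ be a Lipschitz constant, on a ball about the origin, for $f$, all $h_i$ and $c_i$, and their gradients. We write $P(x)$ for any point of $\mathcal F$ nearest to $x$, so that $\|P(x)-x\|\le\|x\|$.

For a $C^2$ function $\varphi$ and fixed $\alpha\in[0,1]$, Taylor's theorem gives, as $x,q\to0$,

$$\nabla\varphi(x)^Tx=\varphi(x)-\varphi(0)+O(\|x\|^2), \tag{7a}$$

$$(\nabla\varphi(x)+\nabla\varphi(0))^Tx=2(\varphi(x)-\varphi(0))+o(\|x\|^2), \tag{7b}$$

$$\varphi(x+\alpha q)=(1-\alpha)\varphi(x)+\alpha\varphi(x+q)-\tfrac12\alpha(1-\alpha)\,q^T\nabla^2\varphi(0)q+o(\|q\|^2). \tag{7c}$$

We also use Hoffman's lemma [13]: the distance from any point to the solution set of a fixed, consistent, finite system of linear equations and inequalities is at most a constant times the violation of the system at that point.

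### 1.2 Related Work

Burke and Moré [4] and Hare and Lewis [12] study identification geometrically, under conditions of strict complementarity type. Facchinei, Fischer, and Kanzow [10] avoid strict complementarity by comparing each $c_i(x)$ with a threshold that vanishes more slowly than the distance to the solution. Our test uses their principle. The error bound of Hager and Gowda [11] and the algorithm of Wright [21] need no constraint qualification, but they assume second-order sufficiency and a point close to a primal-dual solution.

Oberlin and Wright [17] obtain multipliers by minimizing

$$\|\nabla_x\mathcal L\|_1+\sum_{c_i<0}|c_i|\lambda_i+\|h\|_1+\|c_+\|_1$$

with $\lambda\ge0$ subject to an upper bound. They then replace each product $|c_i|\lambda_i$ by its square root, call the resulting sum $\bar\rho$, and use the threshold $(\beta\bar\rho)^{\bar\sigma}$ with $\beta>0$ and $\bar\sigma\in(0,1)$. Our first linear program is a reweighting of theirs.

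Lewis and Wright [16] identify index sets that suffice for the KKT conditions, under a condition of MFCQ type. Curtis, Robinson, and Zebiane [6] extend the Oberlin–Wright test to noisy data. They retain MFCQ, condition (3) at every multiplier, and the multiplier bound. For polynomial data under MFCQ, Aspman et al. [3] replace the second-order condition by an analytic error bound and solve a conic subproblem; their problem class and ours are not comparable. Recent studies of identification within particular algorithms include Díaz et al. [7] and Larson, Menickelly, and Zebiane [15].

Identification is tied to isolation of $x^*$ among stationary points. Robinson [19] showed that isolation can fail under (3) when no constraint qualification holds. Anitescu [1] proved it under MFCQ and (4), and in [2] studied penalized problems with quadratic growth and unbounded multiplier sets. Chieu et al. [5] relate (4) to strong metric subregularity of the subdifferential under the linear feasibility bound. Drusvyatskiy and Lewis [8] relate subregularity to error bounds given by a proximal linearized step, an idea that underlies our second linear program. For Hölder subregularity in general, see Kruger [14]. We know of no published identification result under Assumption A.

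### 1.3 Organization of the Paper

Section 2 proves an error bound that, under Assumption A, is uniform over all multiplier estimates. Section 3 derives the two linear programs. Section 4 compares them with the techniques of [17] and shows that Assumption A is sharp. Section 5 concludes.

## 2 Error Bounds at a Primal-Dual Point

For $\lambda\ge0$, define

$$\rho(x,\mu,\lambda)=\|\nabla_x\mathcal L(x,\mu,\lambda)\|_1+\sum_{i=1}^m|c_i(x)|^{1/3}\lambda_i+v(x)^{1/4}\left(1+\|\mu\|_1+\|\lambda\|_1\right). \tag{8}$$

The fractional powers act only on the data, so $\rho$ is convex and piecewise linear in $(\mu,\lambda)$. They prevent a large multiplier on a nearly degenerate constraint from making $x$ appear stationary.

We first show that (5) is a linear error bound up to a cubic term. The proof uses a perturbed minimization in the manner of Ekeland [9].

**Lemma 1** *If (5) holds, there is $C_1>0$ such that*

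$$\operatorname{dist}(x,\mathcal F)\le C_1\left(v(x)+\|x-x^*\|^3\right)\quad\text{for all } x \text{ near } x^*. \tag{9}$$

*If (4) also holds, then $\mathcal S_D\ne\emptyset$ and (6) holds.*

*Proof.* For nonempty $I\subset\mathcal J$, let $\theta_I$ be the distance from $0$ to the convex hull of $\{\nabla a_j(0)\mid j\in I\}$. Let $\theta$ be the smallest positive $\theta_I$, with $\theta=1$ if there is none. Given $x$ near $0$, let $z$ minimize $v(z)+(\theta/2)\|z-x\|$ over $\mathbb R^n$. Then

$$\|z-x\|\le2v(x)/\theta,\qquad \|z\|\le(1+2L/\theta)\|x\|.$$

If $z\in\mathcal F$, then (9) follows. Otherwise put $I=\{j\mid a_j(z)=v(z)\}$. By optimality of $z$, some convex combination of the vectors $\nabla a_j(z)$, $j\in I$, has norm at most $\theta/2$. Hence $\theta_I\le\theta/2+L\|z\|<\theta$ for small $x$, which forces $\theta_I=0$.

There is therefore a convex combination $\varphi$ of the functions $a_j$, $j\in I$, with $\nabla\varphi(0)=0$. It satisfies $\varphi(z)=v(z)$ and $\varphi(P(z))\le0$, and $\|\nabla\varphi\|\le2L\|z\|$ on the segment from $z$ to $P(z)$. With $\delta=\operatorname{dist}(z,\mathcal F)$, we obtain $v(z)\le2L\|z\|\delta$. Now (5) gives $\delta\le\kappa(2L\|z\|\delta)^{3/4}$, that is,

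$$\delta\le\kappa^4(2L\|z\|)^3.$$

Since $\operatorname{dist}(x,\mathcal F)\le\|x-z\|+\delta$, we have (9).

Assume (4) as well. If $\nabla a_j(0)^Tw\le0$ for all $j\in\mathcal J$, then (9) gives $P(sw)=sw+O(s^2)$ as $s\downarrow0$. Since $f(P(sw))\ge0$, we have $g(0)^Tw\ge0$. Farkas' lemma yields $\mathcal S_D\ne\emptyset$.

If (6) failed, there would be a sequence $0\ne x\to0$ with $f(x)\le o(\|x\|^2)$ and $v(x)=o(\|x\|^2)$. By (9), $P(x)=x+o(\|x\|^2)$, and the points $P(x)$ would violate (4). □

The next lemma turns a chord of $\mathcal F$ into a direction that nearly respects the linearized constraints. Its proof is in Appendix A.

**Lemma 2** *If (5) holds, there is $C_2>0$ with the following property. For distinct $y,z\in\mathcal F$ near $x^*$, with $\ell=\|z-y\|$, there is a vector $d$ such that*

$$\left\|d-\frac{z-y}{\ell}\right\|\le C_2\ell^{1/2},\qquad \nabla a_j(y)^Td\le C_2|a_j(y)|^{1/3}+\frac{|a_j(y)|}{\ell}\quad(j\in\mathcal J). \tag{10}$$

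These two lemmas explain the exponent $3/4$. At distance $t$ from $x^*$, we seek a direction along which $f$ decreases at a rate of order $t$. A chord must have length at least of order $t^2$ for this decrease to outweigh the cubic term in (9). It must have length at most of order $t^2$ for the error $\ell^{1/2}$ in (10) to be harmless. The two orders agree, but the constants need not. Step 3 of the next proof closes the gap by using continuity of the Hessians.

**Lemma 3** *If (4) and (5) hold, there is $C_3>0$ with the following property. For each $y\in\mathcal F$ with $t=\|y-x^*\|$ positive and sufficiently small, there is a vector $d$ such that*

$$\|d\|\le2,\qquad g(y)^Td\le-\frac{\gamma t}{4},\qquad \nabla a_j(y)^Td\le C_3\left(\frac{|a_j(y)|}{t}\right)^{1/3}\quad(j\in\mathcal J). \tag{11}$$

*Proof.* If the claim were false, there would be nonzero feasible points $y^k\to0$ for which (11) has no solution with $C_3=k$. It thus suffices to show that every sequence of nonzero feasible points $y\to0$ has a subsequence along which (11) can be met with a fixed constant. We omit the sequence index. Inequalities are asserted for all sufficiently late terms.

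*Step 1: a descent direction.* Put $a_0=f$, where $0\notin\mathcal J$. Pass to a subsequence along which $y/t\to w$ and each ratio $|a_j(y)|/t^2$, $j\in\mathcal J\cup\{0\}$, is either bounded or tends to infinity. Let $I$ be the set of indices with bounded ratio. For $j\in\mathcal J\setminus I$ we have $a_j(y)/t^2\to-\infty$, so $a_j$ is negative at points within $O(t^2)$ of $y$. These indices do not contribute to $v$ in Steps 2 and 3.

For $j\in I$ we have $\nabla a_j(0)^Ty=a_j(y)+O(t^2)=O(t^2)$. The linear system

$$\nabla a_j(0)^Tu=\nabla a_j(0)^Ty/t^2\qquad(j\in I)$$

is consistent, with a fixed matrix and a bounded right-hand side. Its least-norm solution $u$ is therefore bounded. (Take $u=0$ if $I$ is empty.) Set $q=-y/t-tu$. For $j\in I$, (7b) and Taylor's theorem give

$$\nabla a_j(y)^Tq=-(\nabla a_j(y)+\nabla a_j(0))^Ty/t+O(t^2)=-2a_j(y)/t+o(t), \tag{12a}$$

$$a_j(y)/t^2=\nabla a_j(0)^Tu+\tfrac12w^T\nabla^2a_j(0)w+o(1). \tag{12b}$$

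If $0\in I$, then (12a) and (4) give $g(y)^Tq\le-2\gamma t+o(t)$. If $0\notin I$, then $f(y)/t^2\to+\infty$, and (7a) gives $g(y)^Tq=-f(y)/t+O(t)$. In both cases,

$$g(y)^Tq\le-\gamma t.$$

*Step 2: a long chord.* Let $M=8LC_1/\gamma$. For $j\in I\cap\mathcal J$, (12a) gives

$$a_j(y+Mt^2q)=(1-2Mt)a_j(y)+o(t^3)\le o(t^3).$$

By (9), the point $y+Mt^2q$ is within $2C_1t^3$ of $\mathcal F$. Write its projection as $y+Mt^2\hat q$. Then $\|\hat q-q\|\le\gamma t/(4L)$, and so

$$g(y)^T\hat q\le-\tfrac34\gamma t,\qquad \hat q=-y/t+O(t)\to-w.$$

*Step 3: a short chord.* Fix $\alpha\in(0,1)$ with $LC_2(2\alpha M)^{1/2}\le\gamma/4$, and set

$$\tilde z=y+\alpha Mt^2\hat q-\alpha(1-\alpha)M^2t^4u.$$

For $j\in I\cap\mathcal J$, we use (7c), feasibility of $y+Mt^2\hat q$, and then (12b) to obtain

$$\begin{aligned}a_j(\tilde z)&\le(1-\alpha)a_j(y)-\alpha(1-\alpha)M^2t^4\left[\tfrac12w^T\nabla^2a_j(0)w+\nabla a_j(0)^Tu\right]+o(t^4)\\&=(1-\alpha)(1-\alpha M^2t^2)\,a_j(y)+o(t^4)\ \le\ o(t^4).\end{aligned}$$

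Thus $v(\tilde z)=o(t^4)$, and (5) gives $\operatorname{dist}(\tilde z,\mathcal F)=o(t^3)$. The point $z=P(\tilde z)$ therefore satisfies

$$z-y=\alpha Mt^2(\hat q+o(t)),\qquad \ell=\|z-y\|=\alpha Mt^2(1+O(t)).$$

Hence $(z-y)/\ell$ equals $\hat q+o(t)$ multiplied by a scalar $1+O(t)$. In particular,

$$g(y)^T(z-y)/\ell\le-\gamma t/2,\qquad (z-y)/\ell=-y/t+O(t).$$

*Step 4: the final direction.* Take $d$ from Lemma 2. By the choice of $\alpha$, we have $\|d-(z-y)/\ell\|\le\gamma t/(4L)$. This proves the first two inequalities in (11), and shows that $d=-y/t+O(t)$.

Let $j\in\mathcal J$. If $|a_j(y)|\le t^3$, then $|a_j(y)|/\ell\le(t^2/\ell)|a_j(y)|^{1/3}$, so (10) gives

$$\nabla a_j(y)^Td\le O(|a_j(y)|^{1/3}).$$

If $|a_j(y)|>t^3$, then (7a) gives

$$\nabla a_j(y)^Td=|a_j(y)|/t+O(t)\le|a_j(y)|/t+O(|a_j(y)|^{1/3}).$$

Since $t\le1$ and $|a_j(y)|/t\le L$, both bounds imply the last inequality in (11). □

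For bounded multipliers, growth alone gives an error bound. The argument is of a familiar type; compare [1, 11].

**Lemma 4** *Suppose that (6) holds, and let $\Lambda<\infty$. There is $C_4>0$ such that, for all $x$ near $x^*$ and all $(\mu,\lambda)\in\mathcal M_\Lambda$,*

$$\|x-x^*\|\le C_4\Big[\|\nabla_x\mathcal L(x,\mu,\lambda)\|+\sum_{i\notin\mathcal A^*}\lambda_i+\Big(v(x)+\sum_{i\in\mathcal A^*}\lambda_i|c_i(x)|\Big)^{1/2}\Big]. \tag{13}$$

*Proof.* Otherwise there is a sequence $(x,\mu,\lambda)$, with $0<t=\|x\|\to0$, along which the bracket is $o(t)$. We may assume that $c_i(x)/t$ converges for each $i\in\mathcal A^*$. Let $I\subset\mathcal A^*$ collect the indices for which the limit is zero. For every $i\notin I$ we have $\lambda_i=o(t)$. Setting these components to zero keeps the bracket $o(t)$, so we do so.

Any limit point of $(\mu,\lambda)$ belongs to the polyhedron

$$\{(\mu^*,\lambda^*)\in\mathcal S_D\mid\lambda_i^*=0\ (i\notin I)\},$$

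which is therefore nonempty. Since $\nabla_x\mathcal L(0,\mu,\lambda)=O(t)$, Hoffman's lemma gives a point $(\mu^*,\lambda^*)$ of this polyhedron within $O(t)$ of $(\mu,\lambda)$. Moreover $J(0)x=o(t)$, and $\nabla c_i(0)^Tx=o(t)$ for $i\in I$. Hence

$$\nabla_x\mathcal L(0,\mu,\lambda)^Tx=(\mu-\mu^*)^TJ(0)x+\sum_{i\in I}(\lambda_i-\lambda_i^*)\nabla c_i(0)^Tx=o(t^2).$$

We also have $\nabla_x\mathcal L(x,\mu,\lambda)^Tx=o(t^2)$ and $\mathcal L(0,\mu,\lambda)=0$. Because the multipliers are bounded, (7b) gives $\mathcal L(x,\mu,\lambda)=o(t^2)$. Finally, $v(x)$, $\mu^Th(x)$, and $\lambda^Tc(x)$ are all $o(t^2)$. Thus $f(x)=o(t^2)$, contrary to (6). □

We can now prove the error bound for $\rho$. In the case of Assumption A, it places no restriction on the size or accuracy of $(\mu,\lambda)$.

**Theorem 1** *Under Assumption A or Assumption B, there are $\epsilon>0$ and $C>0$ such that*

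$$\|x-x^*\|^{4/3}\le C\rho(x,\mu,\lambda)\quad\text{whenever } \|x-x^*\|\le\epsilon \text{ and } (\mu,\lambda)\in\mathcal M_K. \tag{14}$$

*Proof.* All implied constants below are independent of $(\mu,\lambda)\in\mathcal M_K$.

Suppose that Assumption A holds. Consider first a feasible point $y$ with $t=\|y\|>0$ small, and take $d$ from Lemma 3. Applying (11) to $h_i$ and $-h_i$ gives $J(y)d=0$. For $i\notin\mathcal A^*$, the value $|c_i(y)|$ is bounded away from zero, so $\nabla c_i(y)^Td\le2L=O(|c_i(y)|^{1/3})$. Therefore

$$\frac{\gamma t}{4}\le-g(y)^Td=-\nabla_x\mathcal L(y,\mu,\lambda)^Td+\sum_{i=1}^m\lambda_i\nabla c_i(y)^Td\le O(t^{-1/3})\,\rho(y,\mu,\lambda).$$

This proves (14) at feasible points, the case $y=0$ being trivial.

For general $x$ near $0$, let $y=P(x)$ and $\delta=\|x-y\|\le1$. By (5), $\delta\le\delta^{1/3}\le\kappa^{1/3}v(x)^{1/4}$. Also $|c_i(y)|^{1/3}\le|c_i(x)|^{1/3}+(L\delta)^{1/3}$. Hence

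$$\rho(y,\mu,\lambda)\le\rho(x,\mu,\lambda)+O(\delta^{1/3})\left(1+\|\mu\|_1+\|\lambda\|_1\right)=O(\rho(x,\mu,\lambda)).$$

It follows that $\|x\|^{4/3}\le2(\|y\|^{4/3}+\delta^{4/3})=O(\rho(x,\mu,\lambda))$.

Now suppose that Assumption B holds. Write $t=\|x\|\le1$ and $\rho=\rho(x,\mu,\lambda)$. We may assume $\rho<t^{4/3}$. Then

$$v(x)\le\rho^4\le t^{2/3}\rho,\qquad \sum_{i\in\mathcal A^*}\lambda_i|c_i(x)|\le(Lt)^{2/3}\rho,\qquad \sum_{i\notin\mathcal A^*}\lambda_i=O(\rho).$$

Lemma 4 gives $t=O(\rho+t^{1/3}\rho^{1/2})=O(t^{1/3}\rho^{1/2})$, which is (14). □

## 3 Identification from a Primal Point

Theorem 1 allows us to minimize $\rho$ over the multipliers without controlling where the minimizer lies.

### 3.1 A Linear Program for the Active Set

Define

$$\rho_K(x)=\min_{(\mu,\lambda)\in\mathcal M_K}\rho(x,\mu,\lambda). \tag{15}$$

With $e$ a vector of ones and all data evaluated at $x$, this is the value of the linear program

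$$\begin{aligned}\min\quad&e^T(r+s)+\sum_{i=1}^m\left(|c_i|^{1/3}+v^{1/4}\right)\lambda_i+v^{1/4}\left(1+e^T\mu^++e^T\mu^-\right)\\ \text{subject to}\quad&g+J^T(\mu^+-\mu^-)+A^T\lambda=r-s,\\&0\le(\lambda,\mu^+,\mu^-)\le Ke,\qquad(r,s)\ge0.\end{aligned} \tag{16}$$

The upper bounds are absent when $K=\infty$. The program is feasible and bounded below, so it has a solution. It has the same $n$ rows as the program of [17], and $p$ more columns.

Fix any $\beta>0$ and $\sigma\in(0,3/4)$; for instance, $\beta=1$ and $\sigma=1/2$ serve for all problems. Our estimate of the active set is

$$\mathcal A(x)=\{i\mid c_i(x)\ge-\tau(x)\},\qquad \tau(x)=(\beta\rho_K(x))^\sigma. \tag{17}$$

The following lemma gives the accuracy of the multipliers in both of our linear programs. Put

$$R(x,\mu,\lambda)=\|\nabla_x\mathcal L(x,\mu,\lambda)\|_1+\sum_{i\notin\mathcal A^*}|c_i(x)|^{1/3}\lambda_i.$$

**Lemma 5** *Let $\mathcal S_D\ne\emptyset$ and $\Lambda<\infty$. There are $\epsilon>0$ and $C_5>0$ with the following property. Let $\|x-x^*\|\le\epsilon$, and let $\Pi$ be a function of the multipliers with Lipschitz constant at most $\epsilon$. If the value of $R(x,\cdot)+\Pi$ at $(\mu,\lambda)\in\mathcal M_\Lambda$ is no greater than its value at each point of $\mathcal S_D$, then*

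$$\operatorname{dist}((\mu,\lambda),\mathcal S_D)+R(x,\mu,\lambda)\le C_5\|x-x^*\|.$$

*Proof.* Let $t=\|x\|$ and $R=R(x,\mu,\lambda)$. Let $(\mu^*,\lambda^*)$ be the point of $\mathcal S_D$ nearest to $(\mu,\lambda)$, at distance $D$. Its norm is bounded in terms of $\Lambda$, so $R(x,\mu^*,\lambda^*)=O(t)$. The hypothesis gives $R\le O(t)+\epsilon D$. Hoffman's lemma, applied to (2), gives $D=O(R+t)$. The implied constants do not grow as $\epsilon$ decreases, so the claim follows for small $\epsilon$. □

**Theorem 2** *Under Assumption A or Assumption B, there are $\epsilon>0$ and $C>0$ such that the following hold for all $x$ with $\|x-x^*\|\le\epsilon$:*

*(i) $C^{-1}\|x-x^*\|^{4/3}\le\rho_K(x)\le C\|x-x^*\|^{1/4}$;*

*(ii) $\mathcal A(x)=\mathcal A^*$;*

*(iii) if in addition $K=\infty$ and MFCQ holds at $x^*$, every minimizer in (15) lies within $C\|x-x^*\|$ of $\mathcal S_D$.*

*Proof.* Write $t=\|x\|$.

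(i) The lower bound is Theorem 1. For the upper bound, fix $(\mu^*,\lambda^*)\in\mathcal S_D\cap\mathcal M_K$; under Assumption A, such a pair exists by Lemma 1. The three terms of $\rho(x,\mu^*,\lambda^*)$ are $O(t)$, $O(t^{1/3})$, and $O(t^{1/4})$.

(ii) At $x=0$ we have $\tau(x)=0$, and the claim is clear. As $x\to0$ with $x\ne0$, part (i) and $\sigma<3/4$ give

$$\tau(x)\to0,\qquad t/\tau(x)=O(t^{1-4\sigma/3})\to0. \tag{18}$$

For small $t$ and $i\in\mathcal A^*$, we thus have $c_i(x)\ge-Lt\ge-\tau(x)$. For $i\notin\mathcal A^*$, we have $c_i(x)\le c_i(0)/2<-\tau(x)$.

(iii) Suppose that minimizers had norms tending to infinity along a sequence $x\to0$. Since $\rho_K(x)\to0$, a limit point of the normalized minimizers would be a nonzero pair $(\mu,\lambda)$, with $\lambda\ge0$ supported on $\mathcal A^*$ and $J(0)^T\mu+A(0)^T\lambda=0$. MFCQ excludes this. The minimizers are therefore uniformly bounded for $x$ near $0$. Apply Lemma 5 with $\Pi=\rho(x,\cdot)-R(x,\cdot)$, whose Lipschitz constant is $O(t^{1/4})$. □

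### 3.2 A Linear Program for the Multipliers and the Distance

The bounds in Theorem 2(i) suffice for identification, but they are far apart. We sharpen them by using $\tau(x)$ as a regularization weight.

Let $b$ be the vector formed from $h$ and the components $c_i$, $i\in\mathcal A(x)$, and let $B$ be its Jacobian, both evaluated at $x$. Let $(\mu_x,\lambda_x,d_x)$ be any solution of

$$\begin{aligned}\min_{\mu,\lambda,d}\quad&\|g+J^T\mu+A^T\lambda\|_1+\|b+Bd\|_1+\tau(x)\|(\mu,\lambda,d)\|_1\\ \text{subject to}\quad&\lambda\ge0,\qquad\lambda_i=0\ \ (i\notin\mathcal A(x)).\end{aligned} \tag{19}$$

This is again a solvable linear program. It separates into a problem in $(\mu,\lambda)$ and a problem in $d$. Define

$$\eta(x)=\|\nabla_x\mathcal L(x,\mu_x,\lambda_x)\|_1+\|d_x\|_1+\|b+Bd_x\|_1^{1/2}. \tag{20}$$

No new function or gradient evaluations are needed.

**Theorem 3** *Under Assumption A or Assumption B, there are $\epsilon>0$ and $C>0$ such that the following hold for all $x$ with $0<\|x-x^*\|\le\epsilon$ and every solution of (19):*

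*(i) $\|(\mu_x,\lambda_x)\|\le C$ and $\operatorname{dist}((\mu_x,\lambda_x),\mathcal S_D)\le C\|x-x^*\|$;*

*(ii) $C^{-1}\|x-x^*\|\le\eta(x)\le C\|x-x^*\|$.*

*Proof.* Write $t=\|x\|$ and $\tau=\tau(x)$. Under either assumption, $\mathcal S_D\neq\emptyset$ and (6) holds. By Theorem 2 we may take $\mathcal A(x)=\mathcal A^*$, so every point of $\mathcal S_D$ is feasible for the multiplier part of (19).

(i) Comparison with a fixed $(\mu^*,\lambda^*)\in\mathcal S_D$ gives

$$\|(\mu_x,\lambda_x)\|_1\le\|(\mu^*,\lambda^*)\|_1+O(t/\tau),$$

which is bounded by (18). Lemma 5 with $\Pi=\tau\|\cdot\|_1$ now gives the distance estimate. It also gives $\nabla_x\mathcal L(x,\mu_x,\lambda_x)=O(t)$.

(ii) Since $b-Bx=O(t^2)$, comparison with $d=-x$ gives $\|d_x\|_1\le\|x\|_1+O(t^2/\tau)=O(t)$. Let $B_*$ be the value of $B$ at the origin, and let $B_*^\dagger$ be its pseudoinverse. The residual $r=b+Bd_x$ satisfies

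$$r=B_*(x+d_x)+O(t^2).$$

For $d'=d_x-B_*^\dagger r$, we therefore have

$$b+Bd'=(r-B_*B_*^\dagger r)+(B_*-B)B_*^\dagger r=O(t^2+t\|r\|).$$

Optimality of $d_x$ yields

$$\|r\|_1\le\|b+Bd'\|_1+\tau\|d'-d_x\|_1=O\left(t^2+(t+\tau)\|r\|\right).$$

As $t+\tau\to0$, we conclude that $r=O(t^2)$. All three terms in (20) are thus $O(t)$.

For the lower bound, put $z=x+d_x=O(t)$. By Taylor's theorem, $h(z)$ and $c_i(z)$, $i\in\mathcal A^*$, are $O(\|r\|+\|d_x\|^2)=O(\eta(x)^2)$. The other inequality constraints hold strictly at $z$, and their multipliers vanish. Since $(\mu_x,\lambda_x)$ is bounded, we also have $\nabla_x\mathcal L(z,\mu_x,\lambda_x)=O(\eta(x))$. Lemma 4, applied at $z$, gives $\|z\|=O(\eta(x))$. Hence $t\le\|z\|+\|d_x\|=O(\eta(x))$. □

## 4 Examples and Sharpness

### 4.1 Comparison with the Earlier Techniques

Conditions (4) and (5) hold at $x^*=0$ in each of the following examples, so Theorems 2 and 3 apply with $K=\infty$.

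*Example 1.* Let $f=\frac12x_1^2+x_2$ and $c=(-x_1,\,-x_2,\,-x_2-x_1^2)$. (A similar problem appears in [6, Section 2].) MFCQ holds, but (3) fails at some multipliers. At $x=(s,-s^2)$ with $s>0$ small, the linear program of [17] has solution $\lambda=(0,\frac12,\frac12)$, and $\bar\rho=s^2$. Since $c_1(x)=-s$, that test misses the first constraint for every $\bar\sigma>1/2$. The mixed integer distance estimate of [17] is also at most $s^2$ here, while $\|x-x^*\|\ge s$.

*Example 2.* Let $n=1$, $f=\frac12x^2$, and $c=(-x,\,-\phi(x)^2)$, where $\phi(x)=x^5\sin(1/x)$ and $\phi(0)=0$. The linear feasibility bound holds, but $\mathcal S_D$ is unbounded, so the multiplier bound in [17] is infinite.

Fix a positive zero $s$ of $\phi$, and let $x\downarrow s$. The nonnegative multiplier $\lambda=(0,\,x/(2\phi\phi'))$ makes $\nabla_x\mathcal L$ vanish, and $\lambda_2|c_2|=x\phi/(2\phi')\to0$. Thus $\bar\rho\to0$ while $c_1(x)\to-s$. Because $s$ can be arbitrarily small, the test of [17] fails in every neighborhood of $x^*$, for all $\beta$ and $\bar\sigma$. Simply deleting the multiplier bound from that test is therefore not enough.

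*Example 3.* Let $f=x_1^2-x_2$ and $c=(-x_1,\,x_2-x_1^3,\,x_1x_2)$, so that $\mathcal F=\{x_1\ge0,\ x_2\le0\}$. We have $-x_1\le v$. If $x_1\le v^{1/4}$, the second constraint gives $x_2\le v+v^{3/4}$. Otherwise the third gives $x_2\le v^{3/4}$. Hence (5) holds. At $(s,s^3)$, the distance to $\mathcal F$ is $s^3$ and $v=s^4$. Thus (5) is strictly weaker than metric subregularity, even for polynomial constraints.

### 4.2 Limits of Identification

By a *rule* we mean any map that assigns an index set to a problem (1) and a point $x$. It may use complete knowledge of $f$, $h$, and $c$, and need not be computable. A rule is *correct at* a local minimizer if it returns the active set of that minimizer throughout some neighborhood of it.

Call a local minimizer *regular* if it satisfies the KKT conditions, linear independence of the active constraint gradients (LICQ), strict complementarity, and (3). By Theorem 2, the rule (17) with $K=\infty$ is correct at every point satisfying (4) and (5), and in particular at every regular minimizer.

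The constructions below make regular minimizers accumulate at a degenerate one, as in Robinson's example [19]. They do so with an arbitrarily small loss in (5) or (4).

**Theorem 4** *Let $\zeta:(0,\infty)\to[1,\infty)$ satisfy $\zeta(s)\to\infty$ as $s\downarrow0$. For each of (i) and (ii), there is a $C^2$ problem with a KKT point $x^*$ having the stated properties, such that no rule is correct both at $x^*$ and at all regular minimizers of that problem.*

*(i) Condition (3) holds at every multiplier, and $\operatorname{dist}(x,\mathcal F)\le4\zeta(v(x))\,v(x)^{3/4}$ for all infeasible $x$ near $x^*$.*

*(ii) LICQ holds, and $f(x)\ge f(x^*)+\|x-x^*\|^2/\zeta(\|x-x^*\|)$ for all feasible $x\ne x^*$.*

*Proof.* It suffices to find regular minimizers $x^k\to x^*$ whose active sets differ from $\mathcal A^*$. A rule correct at $x^*$ returns $\mathcal A^*$ at $x^k$ for large $k$, and so is not correct at $x^k$.

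Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)>0$, $\chi'(0)=-2$, and $\chi''(0)=0$.

(i) Choose $s_k>0$, $k\ge1$, such that $ks_k\le1/2$, $s_{k+1}\le s_k/4$, and $\zeta\ge k$ on $(0,s_k]$. Define

$$\phi(s)=\sum_{k\ge1}ks_k^3\,\chi\!\left(\frac{s-s_k}{ks_k^2}\right).$$

The terms are supported in the disjoint intervals $T_k=[s_k/2,\,3s_k/2]$. On $T_k$ we have

$$0\le\phi\le ks_k^3\le s_k^2,\qquad\phi'=O(s_k),\qquad\phi''=O(1/(ks_k)).$$

The function $s\phi(s)$ and its first two derivatives are therefore $O(s_k^3)$, $O(s_k^2)$, and $O(s_k+1/k)$ on $T_k$. Hence $s\phi(s)$ is $C^2$, and it vanishes at $0$ together with both derivatives. Consider

$$\min\ x_1^2+x_2\quad\text{subject to}\quad-x_1\le0,\quad-x_2\le0,\quad x_1(\phi(x_1)-x_2)\le0.$$

The feasible set is $\{x_1\ge0,\ x_2\ge\phi(x_1)\}$. At $x^*=0$ all three constraints are active, and the multipliers are $(0,1,\lambda_3)$ with $\lambda_3\ge0$. On $\mathcal C=\{w_1\ge0,\ w_2=0\}$, the form in (3) equals $2w_1^2$ for every multiplier.

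To check the error bound, let $0<v=v(x)\le1$ and $\delta=(\phi(x_1)-x_2)_+$. The point $((x_1)_+,\,x_2+\delta)$ is feasible, so $\operatorname{dist}(x,\mathcal F)\le v+\delta$. If $x_1$ lies in no $T_k$, then $\delta\le v$. If $x_1\in T_k$, the second and third constraints give

$$\delta\le v+\min\left(ks_k^3,\ 2v/s_k\right).$$

When $v>s_k$, this minimum is at most $v$. When $v\le s_k$, it is at most

$$(ks_k^3)^{1/4}(2v/s_k)^{3/4}=(8k)^{1/4}v^{3/4}\le2\zeta(v)v^{3/4}.$$

The stated bound follows in all cases.

At $x^k=(s_k,\phi(s_k))$ only the third constraint is active. Since $\phi'(s_k)=-2s_k$, its gradient is $-s_k\,g(x^k)\ne0$, and its multiplier is $1/s_k>0$. The critical cone at $x^k$ is the line spanned by $w=(1,-2s_k)$. Using $\phi''(s_k)=0$, we find $w^T\nabla^2c_3(x^k)w=0$, so $w^T\nabla^2_{xx}\mathcal L\,w=2$. Thus $x^k$ is regular.

(ii) Since $1/\zeta$ is bounded and tends to zero at $0$, there is a continuous nondecreasing function $\xi$ that vanishes on $(-\infty,0]$ and satisfies $\xi(s/2)\ge8/\zeta(s)$ for $s>0$. Let $f_0(s)=\int_0^s(s-r)\xi(r)\,dr$. For $s>0$,

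$$f_0(s)\ge\xi(s/2)s^2/8\ge s^2/\zeta(s),\qquad0<f_0'(s)\le s\,\xi(s).$$

With $s_k=4^{-k}$, minimize

$$f(s)=f_0(s)+\sum_{k\ge1}\frac{s_kf_0'(s_k)}{4}\,\chi\!\left(\frac{2(s-s_k)}{s_k}\right)\quad\text{subject to}\quad-s\le0.$$

The terms of the sum have disjoint supports. The $k$th term and its first two derivatives are $O(s_k^2\xi(s_k))$, $O(s_k\xi(s_k))$, and $O(\xi(s_k))$. Hence $f$ is $C^2$ and $f'(0)=0$. Since $f\ge f_0$, the point $x^*=0$ has the stated properties. Finally, $f'(s_k)=0$ and $f''(s_k)=\xi(s_k)>0$. Each $s_k$ is thus a regular minimizer at which the constraint is inactive. □

Regular minimizers themselves have the properties in (i) and (ii). No rule is therefore correct on either enlarged class.

Part (i) also explains the role of the bound in Assumption B. That assumption holds at the origin for every finite $K\ge1$, but the multipliers $1/s_k$ at the nearby minimizers eventually exceed $K$. A known bound thus carries information about which solution is meant.

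## 5 Conclusions

For $C^2$ nonlinear programs, quadratic growth and a feasibility error bound of order $3/4$ allow one linear program, free of problem-dependent constants, to identify the active set from any sufficiently close primal point. A second linear program estimates the multipliers and the distance to the solution to first order. Neither the growth order nor the error-bound order can be relaxed over this class. Theorem 4 does not assert that (4) and (5) are necessary for an individual problem, nor that the exponent $3/4$ is sharp for smoother data.

The results are asymptotic, and we have not tested them numerically. The fractional powers in (8) may make the neighborhood of correct identification small, and the tests depend on the scaling of the constraints. Their use inside a practical algorithm remains to be studied.

## A Proof of Lemma 2

We repeatedly project midpoints, a device familiar from metric geometry and from the theory of weakly convex sets (compare [20]). Set

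$$z_0=z,\qquad z_{k+1}=P\left((y+z_k)/2\right),\qquad\ell_k=\|z_k-y\|,\qquad s_k=2^{-k}\ell.$$

Since $y\in\mathcal F$, the projection moves the midpoint by at most $\ell_k/2$. Hence $\ell_{k+1}\le\ell_k$, and all these points stay within $\ell$ of $y$.

Because $y$ and $z_k$ are feasible, $v((y+z_k)/2)\le L\ell_k^2/8$. With $C_0=\kappa(L/8)^{3/4}$, condition (5) gives

$$\|z_{k+1}-(y+z_k)/2\|\le C_0\ell_k^{3/2},\qquad\ell_{k+1}\le\tfrac12\ell_k\left(1+2C_0\ell_k^{1/2}\right).$$

For small $\ell\le1$, the second inequality first gives $\ell_k\le(3/4)^k\ell$. This makes $\prod_k(1+2C_0\ell_k^{1/2})\le2$, and therefore $\ell_k\le2s_k$.

The vectors $d_k=(z_k-y)/s_k$ satisfy

$$\|d_{k+1}-d_k\|=\|z_{k+1}-(y+z_k)/2\|/s_{k+1}\le6C_0s_k^{1/2}.$$

They converge to a vector $d$ with $\|d-d_k\|\le21C_0s_k^{1/2}$. The case $k=0$ is the first inequality in (10).

Next, for $j\in\mathcal J$,

$$0\ge a_j(z_k)\ge a_j(y)+s_k\nabla a_j(y)^Td_k-2Ls_k^2.$$

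With $C'=L(21C_0+2)$, it follows that

$$\nabla a_j(y)^Td\le|a_j(y)|/s_k+C's_k^{1/2}\quad\text{for all }k\ge0.$$

If $a_j(y)=0$, let $k\to\infty$. If $|a_j(y)|^{2/3}\ge\ell$, take $k=0$. Otherwise, take the $k$ for which $s_k\le|a_j(y)|^{2/3}<2s_k$. Each case gives the second inequality in (10), with $C_2=C'+2$. □
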